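# The Minimax Constant of High-dimensional Parameter Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter transfer uses samples from related sources to estimate a sparse target parameter. He, Sun, Liu and Li (2026) bound the error of a fused estimator under distribution shift, up to constant factors. We determine the minimax squared error up to a factor $1+o(1)$, in closed form. The result covers generalized linear models with unknown, task-specific covariance structures, and contrasts of every size between the sources and the target. One estimator attains the constant without knowing the size of the contrast. Even when the sources are useless, it matches the best worst-case constant available to a target-only estimator. The proof also gives a sharper nonasymptotic bound for the fused estimator with general losses. This bound has no distribution-shift factor, and its sample size condition does not grow with the number of sources.

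**Keywords:** transfer learning, exact asymptotic minimaxity, adaptive estimation, negative transfer, sparsity.

## 1. Introduction

A small sample often cannot identify a high-dimensional parameter accurately, even when that parameter is sparse. Parameter transfer supplements the sample with data from related populations. We consider an $s$-sparse target parameter in $\mathbb R^p$, a target sample of size $n_T$, and $K$ source samples of size $n_S$. Each source parameter lies within $\ell_1$ distance $h$ of the target parameter. The covariate distributions and response models may differ across tasks.

Write $N=n_T+Kn_S$. He et al. (2026, Theorem 3 and Corollary 9) show that their estimator, TransMission, has squared error at most a constant times

$$\frac{s\log p}{N}+\Big(h\sqrt{\frac{\log p}{n_T}}\Big)\wedge(C_\Sigma^2h^2)\wedge\frac{s\log p}{n_T}. \tag{1}$$

Here $C_\Sigma$ measures how much the Hessians differ and can be of order $\sqrt p$. The result needs $n_T\gg Ks\log p$, and its tuning depends on $h$ and $C_\Sigma$.

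A bound of this form leaves two questions open. First, when $N/n_T$ is bounded, (1) has the same order for every $h$, so it cannot say how much the sources help. Second, its last term excludes negative transfer only up to a constant. It allows transfer to multiply the target-only error several times. Both questions require the leading constant.

### 1.1 Contribution of this paper

We find the minimax squared error $R(h)$ up to a factor $1+o(1)$, for all $h\in[0,\infty]$ (Theorems 5 and 7). For illustration, suppose that every task has unit variance in the sense of Section 2, and let $h=u\,s\sqrt{2\log(p/s)/n_T}$ with $u$ fixed. Up to an explicit breakpoint in $u$,

$$R(h)\sim\frac{2s\log(p/s)}{N}+h\sqrt{2\log(p/s)\Big(\frac1{n_T}-\frac1N\Big)}.$$

After the breakpoint, $R$ follows an explicit concave curve. It reaches the target-only value $2s\log(p/s)/n_T$ at $u=1$.

A single estimator attains $R(h)$ for all $h$, so adaptation to $h$ is free even at the level of constants. The estimator uses the sources to rank the coordinates, and clips a source-based estimate to target intervals whose widths depend on the ranks. It prevents negative transfer with constant one (Corollary 8). For generalized linear models, no sparsity of the inverse Hessians is needed.

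The construction requires an accurate pilot. We show that TransMission, with data-driven tuning, satisfies (1) with $C_\Sigma$ replaced by one whenever $n_T\gtrsim s\log p$ (Theorem 2 and Corollary 4). This holds for general M-estimators.

### 1.2 Related Work

Li et al. (2022) and Tian and Feng (2023) established transfer rates and lower bounds for sparse linear and generalized linear models. Robustness to covariate shift was studied by Li et al. (2023), Li et al. (2024) and He et al. (2024). The last of these removes $C_\Sigma$ in linear regression when $n_S\gtrsim K^2s\log p$, with tuning that depends on $h$. Chakraborty and Maity (2026) study the cost of adapting to unknown source biases without sparsity. These works concern rates, and we know of no earlier exact minimax constant for sparse transfer.

For one sample of Gaussian means, exact constants are due to Donoho et al. (1992) and Donoho and Johnstone (1994). The rounding effect for small $\ell_1$ balls appears in Zhang (2012). Abramovich et al. (2006) obtain sharp adaptation through a false discovery rate step-up rule, and Su and Candès (2016) obtain the sparse regression constant for isotropic Gaussian designs.

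Our method borrows several ideas. The pilot program is that of He et al. (2026), tuned by the method of Lepski (1991). The debiasing step adapts Javanmard and Montanari (2014), and the step-up rule follows Abramovich et al. (2006). Letting side information determine thresholds is familiar from Genovese et al. (2006) and Banerjee et al. (2020). The main new contributions are the formula for $R(h)$ and the proof that rank-based thresholds attain it for all $h$ under unknown shifts.

### 1.3 Organization and Notation

Section 2 describes the model. Section 3 gives the estimator and the matching bounds. Section 4 treats other losses, and Section 5 concludes. Proofs are in the appendix.

We write $\|v\|_\diamond=\|v\|_2+\|v\|_1/\sqrt s$. The $i$th largest absolute entry of $v$ is $|v|_{(i)}$, and $\|v\|_{(s)}^2=\sum_{i\le s}|v|_{(i)}^2$. We set $\log_+=0\vee\log$. The constants $c,C$ depend only on the fixed constants in the assumptions, while $c_\epsilon,C_\epsilon$ may also depend on $\epsilon$.

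## 2. Preliminaries

Task $0$ is the target and tasks $1,\dots,K$ are the sources. The samples are independent, and each is i.i.d. Their sizes are $n_0=n_T$ and $n_k=n_S\ge n_T$, and $w_k=n_k/N$. We assume $1\le K\le p$.

An observation from task $k$ has a convex, differentiable loss $\ell^{(k)}(\theta)$. Its sample average is $\mathcal L^{(k)}$ and its population minimizer is $\beta^{(k)}$. Put $\beta=\beta^{(0)}$ and $\delta^{(k)}=\beta^{(k)}-\beta$. The parameters satisfy

$$\|\beta\|_0\le s,\qquad \max_k\|\delta^{(k)}\|_1\le h,\qquad \max_k\|\beta^{(k)}\|_2\le M. \tag{2}$$

The radius $M\in(0,\infty]$ accommodates losses whose curvature decays, as in Remark 2 of He et al. (2026).

An exact constant requires a specified model. Fix $\kappa>1$ and numbers $V_0,\dots,V_K\in[1/\kappa,\kappa]$. Let $\mathcal P(s,h)$ contain all models that satisfy (2) with $M=\kappa$ and have the following properties for each $k$.

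1. Given $X$, the response has density $\exp\{(yX^\top\beta^{(k)}-\Psi_k(X^\top\beta^{(k)}))/\phi_k\}$ with respect to a base measure. The family is known, with $\phi_k\in[1/\kappa,\kappa]$, $\kappa^{-1}e^{-\kappa|t|}\le\Psi_k''(t)\le\kappa$ and $|\Psi_k'''|\le\kappa$. The loss is the negative log-likelihood.
2. The covariate $X$ has mean zero and sub-Gaussian norm at most $3\kappa^2$. Its distribution is otherwise unknown.
3. The information matrix $\mathcal I_k=\mathbb E[\Psi_k''(X^\top\beta^{(k)})XX^\top]/\phi_k$ satisfies $\mathcal I_k\succeq I/\kappa$ and $\max_j(\mathcal I_k^{-1})_{jj}\le V_k$.

**Example.** In a normal linear model with covariance $\Sigma_k$ and noise variance $\phi_k$, the number $V_k$ bounds $\phi_k\max_j(\Sigma_k^{-1})_{jj}$. Logistic models are also covered, and different tasks may use different families. The correlation structures of the tasks need not resemble one another.

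Define the target, source and pooled variances by

$$\sigma_T^2=\frac{V_0}{n_T},\qquad \sigma_S^{-2}=\sum_{k=1}^K\frac{n_S}{V_k},\qquad \sigma_N^{-2}=\sigma_T^{-2}+\sigma_S^{-2}.$$

All limits are taken along sequences with

$$s\to\infty,\qquad s\le p^{1-1/\kappa},\qquad \zeta:=(s\log p/n_T)^{1/4}\to0. \tag{3}$$

## 3. Sharp Adaptive Parameter Transfer

### 3.1 Transfer with a Rank-based Target Constraint

Fix $\epsilon\in(0,1/16]$. Split each sample into a first part of size $\lceil\epsilon n_k\rceil$ and a second part containing the rest. The estimator uses $s$, $\kappa$ and the $V_k$, but not $h$.

**Step 1: pilot.** Using the first parts, solve the TransMission program

$$\min\ \sum_{k=0}^Kw_k\Big\{\mathcal L^{(k)}(\theta^{(k)})+\lambda_T\|\theta^{(k)}-\theta^{(0)}\|_1\Big\}+\lambda\|\theta^{(0)}\|_1 \tag{4}$$

subject to $\|\theta^{(k)}-\theta^{(0)}\|_2\le2M$ and

$$\theta^{(0)}\in\mathcal C_T=\big\{\theta:\ \|\theta\|_2\le M,\ \|\nabla\mathcal L^{(0)}(\theta)\|_\infty\le\lambda_T,\ \|\theta\|_1\le\|\hat\beta_T\|_1+12s\lambda_T/\alpha\big\}.$$

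Here $\hat\beta_T$ minimizes $\mathcal L^{(0)}(\theta)+\lambda_T\|\theta\|_1$ over $\|\theta\|_2\le M$. Denote a solution of (4) by $(\hat\theta_\lambda^{(k)})_k$. On the grid $\Lambda=\{2^{-i}\lambda_T:i\ge0\}\cap[\lambda_N,\lambda_T]$, choose the smallest $\lambda$ such that

$$\|\hat\theta^{(0)}_\lambda-\hat\theta^{(0)}_{\lambda'}\|_\diamond\le2C_*\sqrt s\,\lambda'\quad\text{for all }\lambda'\in\Lambda\text{ with }\lambda'\ge\lambda. \tag{5}$$

Call the resulting solution $(\check\beta^{(k)})_k$. Section 3.2 specifies $\alpha,C_*,\lambda_N,\lambda_T$. The weights and penalties are computed from the sizes of the first parts.

**Step 2: debiasing.** Let $(X_i,y_i)_{i\le m}$ be the second part of task $k$, and put $J_i=\Psi_k''(X_i^\top\check\beta^{(k)})/\phi_k$. Choose $W_1,\dots,W_m\in\mathbb R^p$ to minimize $\sum_i\|W_i\|_2^2$ subject to

$$\begin{aligned}
&\Big|u^\top\Big(I-\frac1m\sum_iJ_iW_iX_i^\top\Big)u'\Big|\le\zeta,&&\frac1m\sum_i(u^\top W_i)^2\le\frac1\zeta,\\
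&\frac1m\sum_iJ_iW_{ij}^2\le V_k+\zeta,&&\frac1m\sum_i\big(W_{ij}^2-1/\zeta\big)_+\le\zeta,
\end{aligned} \tag{6}$$

for all $s$-sparse unit vectors $u,u'$ and all $j$. A program in Step 1 or 2 that has no solution returns zero. Set

$$Y^{(k)}=\check\beta^{(k)}+\frac1{m\phi_k}\sum_iW_i\big\{y_i-\Psi_k'(X_i^\top\check\beta^{(k)})\big\},\qquad Y=Y^{(0)},\qquad Z=\sum_{k=1}^K\pi_kY^{(k)},$$

where $\pi_k=\sigma_S^2n_S/V_k$. These weights sum to one.

**Step 3: ranking and clipping.** Put $s'=\lceil s/\epsilon\rceil$ and

$$a=\sigma_T\sqrt{2\log(p/s)},\quad b=\sigma_S\sqrt{2\log(p/s)},\quad \eta_T=2\epsilon\sigma_T\sqrt{\log p},\quad \eta_S=2\epsilon\sigma_S\sqrt{\log p}.$$

The source-based estimate is

$$\tilde\beta_j=\operatorname{sign}(Z_j)(|Z_j|-\hat t)_+,\qquad \hat t=(b+2\eta_S)\vee|Z|_{(s'+1)}.$$

Let $r_j$ be the rank of $|Z_j|$ in decreasing order, with ties broken by index. For $q\in\mathcal Q=\{1,2,4,\dots\}\cap[1,s]$, define

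$$t_j(q)=\sigma_T\sqrt{2\log_+(r_j/q)}+3\eta_T,\qquad \mathcal D(q)=\{j:|Y_j-\tilde\beta_j|>t_j(q)\}.$$

Let $\hat q$ be the largest $q\in\mathcal Q$ with $|\mathcal D(q)|\ge q$, or $1$ if there is none. The output is

$$\hat\beta_j=\text{the point of }[\,Y_j-t_j(\hat q),\ Y_j+t_j(\hat q)\,]\text{ nearest to }\tilde\beta_j. \tag{7}$$

### 3.2 Theoretical Properties

We first analyze (4) and (5) for general losses, applied to samples of sizes $n_T$ and $n_S$. Let

$$g_k=\nabla\mathcal L^{(k)}(\beta^{(k)}),\qquad D_k(v)=\mathcal L^{(k)}(\beta^{(k)}+v)-\mathcal L^{(k)}(\beta^{(k)})-\langle g_k,v\rangle.$$

**Assumption 1 (Curvature).** There are positive constants $\alpha,\bar\alpha,\tau_0,c_1,c_2$ such that, for each task and each sample size $n\ge\tau_0\log p$, with probability at least $1-c_1e^{-c_2n}$,

$$D_k(v)\ge\alpha\|v\|_2^2-\tau\|v\|_1^2\ \ \text{for }\|v\|_2\le4M,\qquad D_k(v)\le\bar\alpha\|v\|_2^2+\tau\|v\|_1^2\ \ \text{for all }v, \tag{8}$$

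where $\tau=\tau_0\log p/n$.

This is the integrated form of the restricted strong convexity and smoothness assumption of He et al. (2026). The next result is deterministic.

**Theorem 2.** There are constants $c,C,C_*$, depending only on $\alpha,\bar\alpha$, with the following property. Suppose that (2) and (8) hold for all tasks, that $\tau s\le c$, and that

$$\lambda_T\ge2\max_{0\le k\le K}\|g_k\|_\infty,\qquad \lambda_T\ge\lambda_N\ge2\Big\|\sum_kw_kg_k\Big\|_\infty,\qquad\lambda_N>0.$$

Then

$$\|\check\beta^{(0)}-\beta\|_\diamond^2\le C\big\{s\lambda_N^2+h^2\wedge(h\lambda_T)\wedge(s\lambda_T^2)\big\}.$$

If $h\le s\lambda_T$, the same bound holds for $\|\check\beta^{(k)}-\beta^{(k)}\|_\diamond^2$ for every $k$.

**Assumption 3 (Scores).** Each coordinate of $\nabla\ell^{(k)}(\beta^{(k)})$ has mean zero and sub-exponential norm bounded by a constant.

**Corollary 4.** Suppose that (2) and Assumptions 1 and 3 hold, and that $n_T\ge Cs\log p$. Take $\lambda_T=C\sqrt{\log p/n_T}$ and $\lambda_N=C\sqrt{\log p/N}$, with $C$ large. With probability $1-O(1/p)$,

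$$\|\check\beta^{(0)}-\beta\|_\diamond^2\lesssim R_0(h):=\frac{s\log p}N+h^2\wedge\Big(h\sqrt{\frac{\log p}{n_T}}\Big)\wedge\frac{s\log p}{n_T}.$$

If $h\le s\lambda_T$, the bound also holds simultaneously for all source estimates.

We now define the exact error. Put

$$\rho=\sqrt{a^2+b^2},\qquad d_*=\frac{(a^2-b^2)_+}{\rho},\qquad \chi(d)=\frac{a^2d+ab\sqrt{\rho^2-d^2}}{\rho^2}.$$

Let $\Phi(h,\omega)$ be the largest squared $\ell_2$ norm of a sequence whose $\ell_1$ norm is at most $h$ and whose entries are at most $\omega$ in absolute value:

$$\Phi(h,\omega)=\omega^2\lfloor h/\omega\rfloor+\big(h-\omega\lfloor h/\omega\rfloor\big)^2.$$

It equals $h^2$ for $h\le\omega$, and always lies in $[h\omega-\omega^2/4,\ h\omega]$. Finally, set $s_h=(1\vee h/\sigma_T)\wedge s$ and $\omega_h=\sqrt{2(\sigma_T^2-\sigma_N^2)\log(p/s_h)}$, and define

$$R(h)=\begin{cases}
2\sigma_N^2\,s\log(p/s)+\Phi(h,\omega_h),&h<sd_*,\\[2pt]
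s\,\chi(h/s)^2,&sd_*\le h<sa,\\[2pt]
2\sigma_T^2\,s\log(p/s),&h\ge sa.
\end{cases} \tag{9}$$

**Theorem 5.** For every $\gamma>0$ there is $\epsilon>0$, depending only on $\gamma$ and $\kappa$, such that under (3) the estimator (7) satisfies

$$\sup_{0\le h\le\infty}\ \sup_{P\in\mathcal P(s,h)}P\Big(\|\hat\beta-\beta\|_2^2>(1+\gamma)R(h)\Big)\longrightarrow0.$$

**Remark 6 (Computation).** Program (6) is convex but has exponentially many constraints, so we do not claim polynomial running time in general. In the normal linear model, (4) is convex and only the two left-hand constraints in (6) are needed. If also $s^2\log p/n_T\to0$, the first constraint can be replaced by an entrywise bound $C\sqrt{\log p/m}$. The bias in (17) is then at most $Cs\sqrt{\log p/m}\,\|v\|_\diamond=o(\|v\|_\diamond)$. In that case Theorem 5 holds for a polynomial-time estimator.

### 3.3 Understanding the Constant

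This subsection gives the intuition behind (9). Consider a coordinate whose target value is $x$ and whose source value is $z$. A set of $s$ such coordinates cannot be located among the null coordinates when $(x,z)$ lies inside the ellipse

$$\mathcal E=\{(x,z):x^2/a^2+z^2/b^2\le1\}.$$

Missing the coordinate costs $x^2$, and hiding it uses $|x-z|$ of the contrast budget. With budget $d\le a$, the largest coefficient that can be hidden is $\chi(d)$.

When $b<a$, the function $\chi^2$ is first convex and then concave. A small total budget is therefore best spent in portions of size $d_*$, which gives the first branch of (9). A larger budget is best spread evenly, which gives the second. If few coordinates receive a contrast, their detection threshold rises, and $s_h$ replaces $s$ in the logarithm.

The ranks let the estimator reproduce this ellipse. A source value $z$ has rank at most about $pe^{-z^2/(2\sigma_S^2)}$, so $t_j(s)$ is at most about $a\sqrt{1-z^2/b^2}$. The ranks also form a permutation whatever the sources contain. A misleading source can move the narrow intervals to other coordinates, but cannot create more of them.

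For example, let $V_k=1$, $N=4n_T$ and $h=usa$. The minimax error relative to that of target-only estimation tends to

$$\frac14+\frac{\sqrt3}2u\quad\text{for }u\le\frac1{\sqrt3},\qquad\quad \frac{(3u+\sqrt{4-3u^2})^2}{16}\quad\text{for }\frac1{\sqrt3}\le u\le1.$$

The bound (1) has the same order over this entire range.

| Result | Setting | Sample sizes | Tuning uses $h$ | Squared error |
|---|---|---|---|---|
| He et al. (2024) | Linear | $n_T\gtrsim s\log p$, $n_S\gtrsim K^2s\log p$ | Yes | $O(R_0)$ for $h\lesssim sa$ |
| He et al. (2026) | M-estimator | $n_S>n_T\gg Ks\log p$ | Yes | Order (1) |
| Corollary 4 | M-estimator | $n_S\ge n_T\gtrsim s\log p$ | No | $O(R_0)$ |
| Theorem 5 | Generalized linear | $n_S\ge n_T\gg s\log p$ | No | $(1+o(1))R$ |

Table 1: Guarantees under distribution shift.

### 3.4 Minimax Optimality

The constant cannot be improved, even by an estimator that knows $h$.

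**Theorem 7.** Under (3), for every $\gamma>0$,

$$\inf_{0\le h\le\infty}\ \inf_{\bar\beta}\ \sup_{P\in\mathcal P(s,h)}P\Big(\|\bar\beta-\beta\|_2^2\ge(1-\gamma)R(h)\Big)\longrightarrow1,$$

where $\bar\beta$ ranges over all estimators.

The proof uses known isotropic designs. Thus, once the variance bounds $V_k$ are fixed, unknown covariate shift does not increase the minimax constant.

**Corollary 8 (No negative transfer).** Under (3), with probability tending to one uniformly over $\mathcal P(s,\infty)$, the estimator of Theorem 5 has squared error at most $(1+\gamma)\,2V_0s\log(p/s)/n_T$. Every target-only estimator has squared error at least $(1-\gamma)\,2V_0s\log(p/s)/n_T$, with probability tending to one, along some sequence in $\mathcal P(s,0)$.

## 4. Sharp Transfer for General M-estimators

The likelihood structure is used to construct $Y$ and $Z$ without estimating inverse Hessians. When those matrices can be estimated, the upper bound extends to other losses.

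Suppose that there are matrices $H_k\succeq I/\kappa$ such that, for unit vectors $u$ and $\|v\|_2\le1$,

$$\begin{gathered}
\|\mathbb E\nabla\ell^{(k)}(\beta^{(k)}+v)-H_kv\|_2\le\kappa\|v\|_2^2,\qquad \|u^\top\nabla\ell^{(k)}(\beta^{(k)}+v)\|_{\psi_1}\le\kappa,\\
\|u^\top\{\nabla\ell^{(k)}(\beta^{(k)}+v)-\nabla\ell^{(k)}(\beta^{(k)})\}\|_{L_2}\le\kappa\|v\|_2.
\end{gathered} \tag{10}$$

Let $V_k\in[1/\kappa,\kappa]$ bound the diagonal of $H_k^{-1}\operatorname{Cov}(\nabla\ell^{(k)}(\beta^{(k)}))H_k^{-1}$.

**Corollary 9.** Consider a sequence of models satisfying (2), (3), (10) and Assumptions 1 and 3. Suppose that the first parts yield matrices $\hat\Theta_k$ with $\max_k\|\hat\Theta_k-H_k^{-1}\|_{\rm op}\to0$ in probability. In Step 2, take $Y^{(k)}=\check\beta^{(k)}-\hat\Theta_k\nabla\mathcal L^{(k)}(\check\beta^{(k)})$, with the gradient computed on the second part. For every $\gamma>0$ and sufficiently small $\epsilon$,

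$$P\big(\|\hat\beta-\beta\|_2^2>(1+\gamma)R(h)\big)\to0.$$

## 5. Conclusion and Future Work

Formula (9) gives the minimax error of sparse parameter transfer to first order. One estimator attains it for every contrast size, including sizes at which the sources are useless.

The sharp results are asymptotic statements in probability, and we have not studied their finite-sample accuracy. Two further questions remain open here. One is adaptation to $s$ and to the variance bounds. The other is whether the constant can be attained in polynomial time for unknown designs throughout the range (3).

## Appendix A. Proof of Theorems and Corollaries

Let $S$ be a set of size $s$ containing the support of $\beta$, and write $R=R(h)$. Asymptotic statements hold for fixed $\epsilon$ and sufficiently large $p$, uniformly in $h$ and the model. Under (3), $a^2\asymp\sigma_T^2\log p\asymp\log p/n_T$, $b^2\asymp\log p/N$ and $b\le\kappa a$.

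We use three standard facts; see Vershynin (2018) for the first two.

- **Bernstein's inequality.** An average of $n$ independent centered variables with bounded sub-exponential norms exceeds $C(\sqrt{t/n}+t/n)$ in absolute value with probability at most $2e^{-t}$.
- **Nets.** The supremum of a bilinear form over pairs of $s$-sparse unit vectors is at most twice its maximum over a fixed set of at most $(9p)^{2s}$ such pairs.
- **Blocks.** Every $v$ is a sum of $s$-sparse vectors whose $\ell_2$ norms add up to at most $\|v\|_\diamond$. To see this, sort the entries and cut them into blocks of size $s$.

### A.1 Proof of Theorem 2 and Corollary 4

*The target constraint.* Let $v=\hat\beta_T-\beta$. Optimality gives

$$0\le D_0(v)\le\tfrac{\lambda_T}2\big(3\|v_S\|_1-\|v_{S^c}\|_1\big),$$

so $\|v\|_1\le4\sqrt s\|v\|_2$. When $32\tau s\le\alpha$, (8) yields $\|v\|_1\le12s\lambda_T/\alpha$. Hence $\beta\in\mathcal C_T$.

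If $\beta+\Delta\in\mathcal C_T$, then $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2+24s\lambda_T/\alpha$ and $\|\nabla D_0(\Delta)\|_\infty\le\frac32\lambda_T$. Convexity gives $D_0(\Delta)\le\frac32\lambda_T\|\Delta\|_1$. Combining these inequalities with (8), we get

$$\|\Delta\|_\diamond\le C\sqrt s\,\lambda_T. \tag{11}$$

*A fixed penalty.* Put $\psi=h^2\wedge h\lambda_T$, and suppose that $\lambda\in\Lambda$ and $s\lambda^2\ge\psi$. Let $e_k=0$ if $h\le\lambda_T$, and $e_k=\delta^{(k)}$ otherwise. With $u_k=e_k-\delta^{(k)}$, we have $\|u_k\|_1^2+\lambda_T\|e_k\|_1\le\psi$. Define

$$\Delta=\hat\theta_\lambda^{(0)}-\beta,\qquad \Delta_k=\hat\theta_\lambda^{(k)}-\hat\theta_\lambda^{(0)}-e_k,\qquad v_k=\hat\theta_\lambda^{(k)}-\beta^{(k)}=\Delta+\Delta_k+u_k.$$

Compare the solution of (4) with the feasible point $(\beta+e_k)_k$. The $k$th loss difference equals $D_k(v_k)-D_k(u_k)+\langle g_k,\Delta+\Delta_k\rangle$. The bounds on the gradients and the triangle inequality give

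$$\sum_kw_kD_k(v_k)+\frac\lambda2\|\Delta\|_1+\frac{\lambda_T}2\sum_kw_k\|\Delta_k\|_1\le E:=C\psi+2\lambda\sqrt s\|\Delta\|_2, \tag{12}$$

where we take $C\ge1$. Every term on the left is nonnegative.

By (8), $\sqrt\alpha\|v_k\|_2\le\sqrt{D_k(v_k)}+\sqrt\tau\|v_k\|_1$. We average this inequality before squaring it, which avoids a factor $K$. For

$$\bar v=\sum_kw_k(v_k-u_k)=\Delta+\sum_kw_k\Delta_k,$$

Jensen's inequality and (12) then give

$$\|\bar v\|_1\le2E/\lambda,\qquad \|\bar v\|_2\le C\big(\sqrt E+\sqrt\tau E/\lambda\big).$$

Convexity of $D_0$ and the target constraint imply

$$D_0(\Delta)\le D_0(\bar v)+\tfrac32\lambda_T\|\bar v-\Delta\|_1\le D_0(\bar v)+3E.$$

Applying both parts of (8), we obtain $\|\Delta\|_2^2\le C(E+\tau E^2/\lambda^2)$. Also $E\le C\sqrt s\lambda(\sqrt s\lambda+\|\Delta\|_2)$. For small $\tau s$, it follows that $\|\Delta\|_2\le C\sqrt s\lambda$. By (12),

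$$\|\Delta\|_\diamond\le C_*\sqrt s\,\lambda. \tag{13}$$

We enlarge $C_*$ so that it also serves in (11).

*The selected penalty.* Let $\lambda^\circ$ be the smallest grid point that is at least $\sqrt{\psi/s}\wedge\lambda_T$. By (11) and the preceding step, (13) holds at every grid point $\lambda\ge\lambda^\circ$. Thus $\lambda^\circ$ satisfies (5), and the selected penalty is at most $\lambda^\circ$. Using (5) with $\lambda'=\lambda^\circ$ gives

$$\|\check\beta^{(0)}-\beta\|_\diamond\le3C_*\sqrt s\lambda^\circ\le6C_*\sqrt s\,\big\{\lambda_N\vee(\sqrt{\psi/s}\wedge\lambda_T)\big\}.$$

*The sources.* Suppose that $h\le s\lambda_T$, and put $\bar R=s\lambda_N^2+\psi\le2s\lambda_T^2$. Define $\Delta,\Delta_k,v_k$ as above, at the selected penalty. Keep all other blocks fixed and compare $\check\beta^{(k)}$ with $\check\beta^{(0)}+e_k$. This gives

$$D_k(v_k)+\tfrac{\lambda_T}2\|\Delta_k\|_1\le D_k(\Delta+u_k)+2\lambda_T\|e_k\|_1\le C\bar R.$$

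Hence $\|v_k\|_1\le C\sqrt{s\bar R}$, and (8) gives $\|v_k\|_2^2\le C\bar R$. This proves Theorem 2.

For Corollary 4, apply Bernstein's inequality to each coordinate of each $g_k$ and of $\sum_kw_kg_k$. A union bound, together with Assumption 1 and $K\le p$, verifies the hypotheses of Theorem 2. ∎

### A.2 Proof of Theorem 5

We use three lemmas, proved in Appendix A.5. Put $a_h=\sigma_T\sqrt{2\log(p/s_h)}$ and

$$F(d)=\begin{cases}\chi(0)^2+a^2d/\rho,&0\le d<d_*,\\ \chi(d\wedge a)^2,&d\ge d_*.\end{cases}$$

**Lemma 10.**

(i) For $d\in[0,a]$, the point $(\chi(d),\chi(d)-d)$ lies in $\mathcal E$. If $(x,z)\in\mathcal E$, $x\ge0$, $d\ge0$ and $x-z\le d$, then $x^2\le F(d)$. The function $F$ is continuous, concave and nondecreasing.

(ii) $R(h)\asymp R_0(h)$.

(iii) $|R(h)-sF(h/s)|=o(sa^2)$.

(iv) If $h<sa$ and $b\le a/2$, then $sb^2+\Phi(h,a_h)\le(1+b^2/a^2)^2R(h)$.

Let $\mathcal F$ be generated by the first parts and all covariates.

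**Lemma 11.** On an $\mathcal F$-measurable event of probability $1-o(1)$, we have $Y=\beta+\xi+B$. Here $B$ is $\mathcal F$-measurable, $\|B\|_{(s)}=o(\sqrt R)$, and for all $j$ and $0\le u\le2\sqrt{\log p}$,

$$\mathbb E(\xi_j^2\mid\mathcal F)\le2\sigma_T^2,\qquad P(|\xi_j|>\sigma_Tu+\eta_T\mid\mathcal F)\le2e^{-u^2/2}. \tag{14}$$

The vectors $\xi$ and $Z$ are independent given $\mathcal F$. If $h<sa$, then also $Z=\beta+\delta+\xi'+B'$, where $\|\delta\|_1\le h$ and $(\xi',B')$ has the same properties with $\sigma_S,\eta_S$ in (14).

No independence across coordinates is asserted or needed. Put $q_*=R/(\sigma_T^2\log p)\le Cs$, and let $q'$ be the largest element of $\mathcal Q$ not exceeding $1\vee(q_*/\log p)$. Define

$$\mu=\beta-\tilde\beta,\qquad \bar\mu_j=|\mu_j|\wedge t_j(q').$$

**Lemma 12.** Condition on $\mathcal F$ and $Z$, within the event of Lemma 11. If $\|\bar\mu\|_2^2\le2R$, then with conditional probability $1-o(1)$,

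$$\|\hat\beta-\beta\|_2\le\|\bar\mu\|_2+o(\sqrt R).$$

It therefore suffices to prove that $\|\bar\mu\|_2^2\le(1+C\epsilon^{1/4})R$ with probability $1-o(1)$. Set

$$\bar x_j=\sigma_T\sqrt{2\log\frac{r_j\vee s}{s}},\qquad z_j=\sigma_S\sqrt{2\log\frac p{r_j\vee s}}.$$

The point $(\bar x_j,z_j)$ lies on the boundary of $\mathcal E$.

Whenever $R\ge c_\epsilon sa^2$, we have $q'\ge c_\epsilon s/\log p$, so $\sigma_T\sqrt{2\log(s'/q')}\le\eta_T$. Then $t_j(q')\le4\eta_T$ for $r_j\le s'$. Since $\tilde\beta$ is supported on these ranks,

$$t_j(q')\le\bar x_j+4\eta_T\ \text{ for all }j,\qquad \|\bar\mu_{S^c}\|_2^2\le16s'\eta_T^2\le C\epsilon sa^2. \tag{15}$$

**Case 1: $h\ge sa$.** Here $R=sa^2$. For every value of $Z$, (15) gives

$$\|\bar\mu\|_2^2\le s(a+4\eta_T)^2+C\epsilon sa^2\le(1+C\epsilon)R.$$

**The source error when $h<sa$.** We show that, with probability $1-o(1)$,

$$|\mu_j|\le|\delta_j|+z_j\mathbf 1\{j\in S\}+f_j\ \text{ for all }j,\qquad f_j\ge0,\qquad \|f\|_2\le C\epsilon\sqrt R. \tag{16}$$

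Let $i\le p$ be a power of two. By (14), the expected number of $j$ with

$$|\xi_j'|>\sigma_S\sqrt{2\log_+(p/(2i))}+2\eta_S$$

is at most $4ip^{-2\epsilon^2}$. Markov's inequality and a union bound show that, with probability $1-o(1)$,

$$|\xi'|_{(i)}\le\sigma_S\sqrt{2\log(p/i)}+2\eta_S\ \text{ for every }i\le p,\qquad \|\xi_S'\|_2^2\le s\sigma_S^2\sqrt{\log p}=o(R).$$

On this event,

$$\sum_j(|\xi_j'|-b-2\eta_S)_+^2\le2\sigma_S^2\sum_{i\le s}\log(s/i)\le2s\sigma_S^2=o(R).$$

Put $\nu=3h/s'+\|B'\|_{(s)}/\sqrt s$. Since $h^2/s\le h^2\wedge ha\le CR$, we have $\sqrt s\,\nu\le C\epsilon\sqrt R$. The inequality $|Z_j|\le|\xi_j'|+\nu$ can fail only if $j\in S$, $|\delta_j|>3h/s'$, or $|B_j'|>\|B'\|_{(s)}/\sqrt s$. There are at most $2s+s'/3\le2s'/3$ such indices. For $i\ge s'$, therefore,

$$|Z|_{(i)}\le|\xi'|_{(\lceil i/3\rceil)}+\nu\le\sigma_S\sqrt{2\log(p/i)}+3\eta_S+\nu.$$

In particular, $\hat t\le b+3\eta_S+\nu$. Also $z_j\ge b-\eta_S$ when $r_j\le s'$. Considering $r_j\le s'$ and $r_j>s'$ separately, we obtain

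$$|Z_j-\tilde\beta_j|=|Z_j|\wedge\hat t\le z_j+4\eta_S+\nu.$$

For $j\in S$, take $f_j=|\xi_j'|+|B_j'|+4\eta_S+\nu$. For $j\notin S$ with $\tilde\beta_j\ne0$, take $f_j=|B_j'|+(|\xi_j'|-b-2\eta_S)_+$. Set all other entries to zero. At most $s+s'$ entries of $B'$ occur, and their norm is at most $C_\epsilon\|B'\|_{(s)}=o(\sqrt R)$. Since $\sqrt s\,\eta_S\le C\epsilon\sqrt R$, this proves (16).

**Case 2: $h<sa$ and $b\ge\epsilon^{1/4}a$.** Here $R\ge csb^2\ge c\sqrt\epsilon\,sa^2$, so (15) applies. For $j\in S$, let $x_j=\bar x_j\wedge(z_j+|\delta_j|)$. By (15) and (16),

$$\bar\mu_j\le x_j+f_j+4\eta_T.$$

We have $(x_j,z_j)\in\mathcal E$ and $x_j-z_j\le|\delta_j|$. Lemma 10 gives

$$\sum_{j\in S}x_j^2\le\sum_{j\in S}F(|\delta_j|)\le sF(h/s)=(1+o(1))R.$$

Moreover, $\sqrt s\,\eta_T\le C\epsilon^{3/4}\sqrt R$ and $\|\bar\mu_{S^c}\|_2^2\le C\sqrt\epsilon R$. Hence $\|\bar\mu\|_2^2\le(1+C\sqrt\epsilon)R$.

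**Case 3: $h<sa$ and $b<\epsilon^{1/4}a$.** If $h\le a$, then $s_h\le C\sqrt{\log p}$. If $h>a$, then $R\ge cha$, so $q_*\ge cs_h/\sqrt{\log p}$. In both situations $q'\ge cs_h/(\log p)^{3/2}$, and thus

$$t_j(q')\le a_h+4\eta_T\le(1+C\epsilon)a_h.$$

Put $d_j=|\delta_j|\wedge a_h$. By (16), $\bar\mu_j\le(1+C\epsilon)(d_j+b\mathbf 1\{j\in S\})+f_j$. Furthermore,

$$\sum_j\big(d_j+b\mathbf 1\{j\in S\}\big)^2\le\Phi(h,a_h)+sb^2+2bh.$$

If $h>a$, then $2bh\le2\epsilon^{1/4}ah\le C\epsilon^{1/4}R$. If $h\le a$, then $2bh\le(sb^2+h^2)/\sqrt s=o(R)$. Lemma 10(iv) now gives $\|\bar\mu\|_2^2\le(1+C\epsilon^{1/4})R$.

Taking $\epsilon$ small and applying Lemma 12 completes the proof. ∎

### A.3 Proof of Theorem 7

Fix a small $\epsilon>0$. We first choose at most three groups of coordinates. Group $g$ has $m_g$ coordinates, each with target value $x_g$ and source value $z_g$. Empty groups are omitted. We require

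$$\sum_gm_g\le s,\qquad \sum_gm_g|x_g-z_g|\le h,\qquad \frac{x_g^2}{\sigma_T^2}+\frac{z_g^2}{\sigma_S^2}\le2\log\frac p{m_g},$$

and $\sum_gm_gx_g^2\ge(1-C\epsilon^2-o(1))R$. The following choices work by Lemma 10.

- If $h\ge sd_*$, take $s$ copies of $(\chi(d),\chi(d)-d)$ with $d=a\wedge(h/s)$. The sum of squares is $R$.
- If $h<sd_*$ and $b\ge\epsilon a$, take $m_1=\lfloor h/d_*\rfloor$ copies of $(\chi(d_*),\chi(d_*)-d_*)$ and $s-m_1$ copies of $(\chi(0),\chi(0))$. The sum of squares is at least $sF(h/s)-a^2=(1-o(1))R$.
- If $h<sd_*$ and $b<\epsilon a$, let $m_1=\lfloor h/a_h\rfloor$, so that $m_1\le s_h$ and $m_1<s$. Take $m_1$ copies of $(a_h,0)$, one copy of $(h-m_1a_h,0)$, and $s-m_1-1$ copies of $(\chi(0),\chi(0))$. Since $a_h\ge\omega_h$, the sum of squares is at least $R-(m_1+1)\chi(0)^2$. The subtracted term is at most $\epsilon^2m_1a_h^2+R/s\le(C\epsilon^2+1/s)R$.

Multiply all values by $1-\epsilon$, keeping the notation $x_g,z_g$. Place them at distinct, uniformly random positions $j_1,j_2,\dots$, and give all sources the same parameter. Let the covariates of task $k$ be $N(0,\varsigma_k^2I)$, where

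$$\varsigma_k^2=\frac{(1+\epsilon)\phi_k}{V_k\Psi_k''(0)}.$$

All parameter norms are $O(\zeta^2)$. Hence $\mathcal I_k=(1+\epsilon)V_k^{-1}I+o(1)$ in operator norm, and every model in this prior belongs to $\mathcal P(s,h)$.

Fix a position $j_i$ in group $g$. Let $T$ be the log-likelihood ratio of the model against the model in which this coordinate is set to zero in every task. One observation, with linear predictor $\vartheta$, contributes

$$\big\{(y-\Psi_k'(\vartheta))t+\tfrac12\Psi_k''(\tilde\vartheta)t^2\big\}/\phi_k.$$

Here $t$ is the $j_i$th covariate times $x_g$ for the target, or times $z_g$ for a source, and $|\tilde\vartheta-\vartheta|\le|t|$. Since $\Psi_k''$ is bounded and Lipschitz, conditionally on all positions,

$$\mathbb ET\le\frac{1+\epsilon+o(1)}2\Big(\frac{x_g^2}{\sigma_T^2}+\frac{z_g^2}{\sigma_S^2}\Big)\le(1-\epsilon)\log\frac p{m_g},\qquad \operatorname{Var}T\le C\log p.$$

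As $\log(p/m_g)\ge\kappa^{-1}\log p$, Chebyshev's inequality gives $T\le(1-\epsilon/2)\log(p/m_g)$ with probability $1-o(1)$.

For any estimator $\bar\beta$, let $u=\bar\beta/\|\bar\beta\|_2$, with $u=0$ if $\bar\beta=0$. The set $\mathcal H_g=\{j:u_j^2>1/(m_g\log p)\}$ has at most $m_g\log p$ elements. Under the reduced model, given the data and the other positions, $j_i$ is uniform on at least $p-s$ positions. A change of measure therefore gives

$$P(j_i\in\mathcal H_g)\le o(1)+\Big(\frac p{m_g}\Big)^{1-\epsilon/2}\frac{m_g\log p}{p-s}=o(1).$$

The number $N_g$ of positions of group $g$ that lie in $\mathcal H_g$ is thus $o_P(m_g)$. By Cauchy–Schwarz,

$$|\langle u,\beta\rangle|\le\sum_g|x_g|\Big(\sqrt{m_g/\log p}+\sqrt{N_g}\Big)=o_P(\|\beta\|_2).$$

Consequently,

$$\|\bar\beta-\beta\|_2^2\ge\|\beta\|_2^2-\langle u,\beta\rangle^2\ge(1-C\epsilon-o_P(1))R.$$

All bounds are uniform in the estimator and in $h$. A supremum over models is at least the prior average, so taking $\epsilon$ small proves the theorem. ∎

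### A.4 Proof of Corollaries 8 and 9

For Corollary 8, apply Theorem 5 and the proof of Theorem 7 with $h=\infty$. The error of a target-only estimator does not depend on the sources. In the lower-bound construction, we may therefore set every source parameter equal to $\beta$. The resulting models lie in $\mathcal P(s,0)$.

For Corollary 9, let $\mathcal F$ be generated by the first parts alone. Consider the target, and also the sources if $h<sa$. With $v=\check\beta^{(k)}-\beta^{(k)}$, Corollary 4 gives $\|v\|_\diamond^2\le C_\epsilon R$ for all these tasks with probability $1-o(1)$. By (10),

$$B^{(k)}:=\mathbb E(Y^{(k)}\mid\mathcal F)-\beta^{(k)}=(I-\hat\Theta_kH_k)v+O(\|v\|_2^2)$$

has $\ell_2$ norm $o(\sqrt R)$.

Each coordinate of $\xi^{(k)}=Y^{(k)}-\mathbb E(Y^{(k)}\mid\mathcal F)$ averages $m$ conditionally i.i.d. centered variables. They have bounded sub-exponential norm and variance at most $V_k+o(1)$. The log moment generating function of the average is thus at most $t^2(V_k+o(1)+C|t|/m)/(2m)$ for $|t|\le cm$. This gives (18) below, and hence the conclusions of Lemma 11. Appendix A.2 uses no other property of the model. ∎

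### A.5 Proof of Lemmas

**Proof of Lemma 10.** (i) For $d\le a$,

$$\chi(d)-d=\frac b{\rho^2}\Big(a\sqrt{\rho^2-d^2}-bd\Big)\ge0,$$

and substitution gives $\chi(d)^2/a^2+(\chi(d)-d)^2/b^2=1$. Thus $\chi$ inverts the increasing function $x\mapsto x-b\sqrt{1-x^2/a^2}$, and $\chi(a)=a$. Every $(x,z)$ in the statement therefore has $x\le\chi(d\wedge a)$.

Next,

$$\chi(d)^2=\chi(0)^2+\frac{a^2d}{\rho^4}\Big\{(a^2-b^2)d+2ab\sqrt{\rho^2-d^2}\Big\}.$$

The second derivative of this function is decreasing, as the power series of $d\sqrt{\rho^2-d^2}$ shows. At zero it has the sign of $a^2-b^2$. Hence $\chi^2$ is concave when $a\le b$.

When $a>b$, Cauchy–Schwarz bounds the expression in braces by $\rho^3$, with equality at $d_*$. The line $\chi(0)^2+a^2d/\rho$ therefore lies above $\chi^2$ and is tangent to it at $d_*$. The second derivative is nonpositive there, so $\chi^2$ is concave on $[d_*,a]$. Finally, $\chi'(a)=0$. These facts prove (i).

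(ii) We have $\chi(0)^2=a^2b^2/\rho^2=2\sigma_N^2\log(p/s)\asymp b^2$ and $\omega_h=a_ha/\rho\asymp a$. Since $\Phi(h,\omega)\asymp h^2\wedge h\omega$, the claim holds for $h<sd_*$.

For $h\ge sd_*$, we have $R\asymp sa^2$, because $\chi(d_*)=a(a\vee b)/\rho\ge a/\sqrt2$. In this range either $b\ge a/2$ or $h\ge sa/2$. Hence $R_0\asymp sa^2$ as well.

(iii) The two quantities agree for $h\ge sd_*$. Otherwise their difference is $\Phi(h,\omega_h)-ha^2/\rho$. If $h\ge s\sigma_T$, then $\omega_h=a^2/\rho$, and the difference is at most $a^2/4$ in absolute value. If $h<s\sigma_T$, both terms are at most $Csa\sigma_T=o(sa^2)$.

(iv) Scaling gives $\Phi(h,t\omega)\le t^2\Phi(h,\omega)$ for $t\ge1$. For $h<sd_*$, the left side is therefore at most $(\rho/a)^2R$. For $h\ge sd_*$, we have $h\ge sa/2$ and $a_h=a$. The left side is then at most $s\rho^2$, while $R\ge sa^4/\rho^2$. ∎

**Proof of Lemma 11.** *The pilot.* Bounded $\Psi_k''$ makes the response residuals conditionally sub-Gaussian, so Assumption 3 holds.

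For the lower bound in (8), we use Wainwright (2019, Theorem 9.36). It applies to centered covariates whose one-dimensional projections have second moments bounded below and fourth moments bounded above. With probability at least $1-c_1e^{-c_2n}$, it gives

$$D_k(v)\ge c\|v\|_2^2-C\mathfrak r_n^2\|v\|_1^2\quad\text{for all }\|v\|_2\le1.$$

Here $\mathfrak r_n=\mathbb E\|n^{-1}\sum_i\varepsilon_iX_i\|_\infty$, with independent random signs $\varepsilon_i$. The constants depend on the moment bounds, a bound on $\|\beta^{(k)}\|_2$, and lower bounds for $\Psi_k''$ on compact intervals. In our class they are uniform, and $\mathfrak r_n\le C\sqrt{\log p/n}$. Convexity gives $D_k(v)\ge D_k(v/(4M))$, which extends the bound to radius $4M$.

For the upper bound, $D_k(v)\le Cn^{-1}\sum_i(X_i^\top v)^2$. Apply Bernstein's inequality, the net bound and the block decomposition at sparsity $\lfloor n/\log p\rfloor\wedge p$. This verifies Assumption 1.

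We may take $\lambda_T\ge a$. Consider the target, and also the sources if $h<sa$. By Corollary 4 and Lemma 10(ii), with probability $1-o(1)$, every corresponding error $v=\check\beta^{(k)}-\beta^{(k)}$ satisfies

$$\|v\|_\diamond\le C_\epsilon\sqrt R\le C_\epsilon\zeta^2.$$

Condition on first parts for which this holds.

*Feasibility of (6).* Try $W_i=\mathcal I_k^{-1}X_i$. The Lipschitz property of $\Psi_k''$ gives

$$\|\mathbb E(J_iX_iX_i^\top)-\mathcal I_k\|_{\rm op}\le C\|v\|_2\le C_\epsilon\zeta^2.$$

The population versions of the four quantities in (6) are therefore at most $C_\epsilon\zeta^2$, $C$, $V_k+C_\epsilon\zeta^2$ and $\zeta^2\mathbb EW_{ij}^6\le C\zeta^2$, respectively. All summands have bounded sub-exponential norms. Bernstein's inequality with $t=Cs\log p$ and the net bound make all deviations at most $C\zeta^2$, with probability $1-O(p^{-2})$ for each task. Thus (6) is feasible for all the tasks considered, with probability $1-o(1)$. From now on, $W_i$ denotes the chosen solution, which is $\mathcal F$-measurable.

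*The bias.* Define

$$\varrho_i=\frac{\Psi_k'(X_i^\top\beta^{(k)})-\Psi_k'(X_i^\top\check\beta^{(k)})}{\phi_k}+J_iX_i^\top v.$$

Then $|\varrho_i|\le C\big(|X_i^\top v|\wedge|X_i^\top v|^2\big)$. Hence $\varrho_i^2$ has mean at most $C\|v\|_2^4$ and sub-exponential norm at most $C\|v\|_2^2$. With probability $1-O(p^{-2})$ for each task,

$$\frac1m\sum_i\varrho_i^2\le C_\epsilon\zeta^2\|v\|_2^2,\qquad \frac1m\sum_i|X_i^\top v|\le C\|v\|_2.$$

We have $Y^{(k)}=\beta^{(k)}+\xi^{(k)}+B^{(k)}$, where

$$\xi^{(k)}=\frac1{m\phi_k}\sum_iW_i\{y_i-\Psi_k'(X_i^\top\beta^{(k)})\},\qquad B^{(k)}=\Big(I-\frac1m\sum_iJ_iW_iX_i^\top\Big)v+\frac1m\sum_iW_i\varrho_i.$$

The first row of (6), the block decomposition and Cauchy–Schwarz give

$$\|B^{(k)}\|_{(s)}\le\zeta\|v\|_\diamond+C_\epsilon\sqrt\zeta\,\|v\|_2=o(\sqrt R). \tag{17}$$

*The noise.* The cumulant formula for exponential families and Taylor's theorem yield

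$$\log\mathbb E(e^{t\xi_j^{(k)}}\mid\mathcal F)\le\frac{t^2}{2m^2}\sum_iW_{ij}^2\Big\{J_i+C\min\Big(1,\ |X_i^\top v|+\frac{|tW_{ij}|}m\Big)\Big\}.$$

Write $W_{ij}^2\le1/\zeta+(W_{ij}^2-1/\zeta)_+$, and note that (6) implies $m^{-1}\sum_i|W_{ij}|\le\zeta^{-1/2}$. For $|t|\le m\zeta^2$, the average of $W_{ij}^2$ times the minimum is then at most $\zeta+\zeta^{-1}(C_\epsilon\zeta^2+\zeta^{3/2})=o(1)$. Therefore

$$\log\mathbb E(e^{t\xi_j^{(k)}}\mid\mathcal F)\le\frac{t^2}{2m}(V_k+o(1))\quad\text{for }|t|\le m\zeta^2. \tag{18}$$

Set $(\xi,B)=(\xi^{(0)},B^{(0)})$ and $(\delta,\xi',B')=\sum_{k\ge1}\pi_k(\delta^{(k)},\xi^{(k)},B^{(k)})$. The bias bounds follow from (17). The tasks are independent given $\mathcal F$, and $n_k/m\to(1-\epsilon)^{-1}<(1+\epsilon)^2$. Hence (18) gives

$$\log\mathbb E(e^{t\xi_j'}\mid\mathcal F)\le\tfrac12(1+\epsilon)^2\sigma_S^2t^2\quad\text{for }|t|\le2\sqrt{\log p}/\sigma_S.$$

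This range is admissible because $\pi_k|t|\le2\sqrt{\kappa n_S\log p}\le m\zeta^2$ when $s$ is large. The same argument applies to $\xi_j$ with $\sigma_T$. Chernoff's inequality and expansion at $t=0$ prove (14).

Finally, for every $h$, the vector $Z$ does not use the target responses of the second part. It is therefore independent of $\xi$ given $\mathcal F$. ∎

**Proof of Lemma 12.** The ranks, $\mu$ and $B$ are fixed under the conditioning. Let

$$\mathcal B=\{j:|\mu_j|+|B_j|>\eta_T\}.$$

Since $t_j(q')\ge\eta_T$, at most $4\|\bar\mu\|_2^2/\eta_T^2$ indices have $|\mu_j|>\eta_T/2$. Since $\|B\|_{(s)}^2=o(R)<s\eta_T^2/4$, at most $4\|B\|_{(s)}^2/\eta_T^2$ indices have $|B_j|>\eta_T/2$. Hence $|\mathcal B|\le C_\epsilon q_*\le C_\epsilon s$.

Let $\mathcal G(q)=\{j:|\xi_j|>t_j(q)-\eta_T\}$. The ranks form a permutation, so (14) gives

$$\mathbb E|\mathcal G(q)|\le2p^{-2\epsilon^2}\sum_{i=1}^p\frac qi\le2q(1+\log p)p^{-2\epsilon^2}.$$

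By (14), Markov's inequality and union bounds, with probability $1-o(1)$,

$$|\mathcal G(q)|\le qp^{-\epsilon^2}\ \text{ for all }q\in\mathcal Q,\qquad \|\xi\|_\infty\le3\sigma_T\sqrt{\log p},\qquad \|\xi_{\mathcal B}\|_2^2\le|\mathcal B|\sigma_T^2\sqrt{\log p}=o(R).$$

Work on this event. Since $\mathcal D(q)\subset\mathcal B\cup\mathcal G(q)$, either $\hat q=1$ or $\hat q\le2|\mathcal B|$. In the first case $\mathcal G(\hat q)$ is empty. In both cases $|\mathcal G(\hat q)|=o(q_*)$.

Define $\mathcal X=\mathcal G(\hat q)$ if $\hat q\ge q'$, and $\mathcal X=\mathcal G(\hat q)\cup\mathcal D(q')$ otherwise. In the latter case $q'>1$, and maximality of $\hat q$ gives $|\mathcal D(q')|<q'\le q_*/\log p$. Thus $|\mathcal X|=o(q_*)$.

Every coordinate has error at most $t_j(\hat q)+|\xi_j|+|B_j|\le C\sigma_T\sqrt{\log p}+|B_j|$. The squared error on $\mathcal X$ is therefore $o(R)$.

For $j\notin\mathcal X\cup\mathcal B$, we have $j\notin\mathcal D(\hat q)$. Then $\hat\beta_j=\tilde\beta_j$, and the error is $|\mu_j|=\bar\mu_j$.

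For $j\in\mathcal B\setminus\mathcal X$, either $t_j(\hat q)\le t_j(q')$ or $j\notin\mathcal D(q')$. In both cases (7) gives $|\hat\beta_j-Y_j|\le t_j(q')\wedge|Y_j-\tilde\beta_j|$. Hence

$$|\hat\beta_j-\beta_j|\le\bar\mu_j+2|\xi_j|+2|B_j|.$$

Since $\|\xi_{\mathcal B}\|_2+\|B_{\mathcal B}\|_2=o(\sqrt R)$, combining the three sets of coordinates proves the lemma. ∎
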